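# ON MONOTONE SOLUTIONS OF COVERING PROBLEMS OF CATERER TYPE

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper takes up a by-product of the algorithm which Gaddum, Hoffman and Sokolowsky [1] gave for the caterer problem of Jacobs [2]. As the parameter of their program increases, each coordinate of their solution either stands still or falls at unit speed. Read backwards, this says that when all demands rise together, one can stay optimal without cancelling an order and without knowing which constraints will come into force later. We shall determine exactly which matrices of 0's and 1's behave in this way. We shall also determine how much is lost when the non-nesting hypothesis of [1] is dropped.

The setting is as follows. Let $A$ be a matrix of 0's and 1's with $n$ columns and nonzero rows $A_1,\ldots,A_m$. Let $t_1,\ldots,t_m$ be real and $r_1,\ldots,r_n$ non-negative. A vector $z$ is *feasible at* $X$ if

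$$0\le z_j\le r_j\quad(j=1,\ldots,n),\qquad (A_i,z)\ge t_i-X\quad(i=1,\ldots,m).\tag{1}$$

Feasible vectors exist when $X\ge X_{\min}=\max_i\{t_i-(A_i,r)\}$. Let $S(X)$ be the least value of $|z|=z_1+\cdots+z_n$ among them. The hypotheses of [1] are:

(2) Each row has its 1's in an interval of columns.

(3) No such interval $[c,d]$ lies *strictly inside* another $[a,b]$, in the sense that $a<c$ and $d<b$.

A *rule* for $A$ selects, for all $t$, $r$ and $X\ge X_{\min}$, a feasible vector $z(X)$ which depends only on $r$ and the current demands $(t_i-X)^+$. The rule is *optimal* if always $|z(X)|=S(X)$. It is *monotone* if each $z_j(X)$ is non-increasing, and of *unit speed* if each $z_j(X)$ is a polygonal function with slopes in $\{0,-1\}$. Lemmas 1 and 5 of [1] show that (2) and (3) yield an optimal rule of unit speed.

An *odd cycle* is the edge-vertex incidence matrix of a circuit of odd length at least 3; the smallest is the *triangle*. The *claw* and the *wheel* are, respectively,

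$$\begin{pmatrix}1&1&1\\1&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad\begin{pmatrix}1&1&1&1\\1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix}.$$

Submatrices are always taken up to permutations of rows and of columns.

**Theorem 1.** *The matrix $A$ has an optimal rule of unit speed if and only if*

(4) *no submatrix of $A$ is an odd cycle, a claw or a wheel.*

*Under (4), the rule can be chosen so that $z(X)$ has at most $2n^2$ linear pieces between $X_{\min}$ and $\max t_i$. If $A$ contains a claw or a wheel, it has no optimal monotone rule at all.*

For a matrix satisfying (2), call *depth* the largest number of rows in a sequence in which each lies strictly inside the preceding one. Thus (3) says that the depth is 1.

**Theorem 2.** *Consider the matrices satisfying (2).*

*(a) Every such matrix of depth at most $h$ has a monotone rule with $|z(X)|\le hS(X)$. No smaller factor serves for all of them.*

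*(b) If $z(X)$ may depend on the whole of $t$, then at any depth there is a non-increasing feasible family with $|z(X)|\le 2S(X)$. No smaller factor serves for all depths.*

Besides the case treated in [1], the behavior in Theorem 1 is known for the edge-vertex incidence matrices of bipartite graphs, without upper bounds. There it is implicit in the Hungarian method [3], and is expressed by the decomposition theorem of Kao, Lam, Sung and Ting [4]. For intervals of equal length it reappears in [5]. Theorem 1 shows that these facts are instances of one theorem, and gives its exact range. That range also includes every matrix whose *columns* are intervals, nested or not, as in capacity scheduling [6]. A different feature of [1], the optimality of a greedy solution, was characterized by forbidden submatrices in [7] and [8]. Neither class contains the other: the claw is greedy, while even cycles satisfy (4) and are not greedy.

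The proof borrows two ideas. Exchange along alternating paths is the standard tool for stable sets in claw-free graphs [9]. Describing minimum covers by two-variable conditions attached to a maximum packing follows the treatment of claw-free perfect graphs in [10].

We do not characterize the matrices having optimal monotone rules with other slopes, nor those having optimal monotone families when $t$ is known in advance.

## 2. The three submatrices are obstructions

Given one of these submatrices, put $r_j=1$ on its columns and $r_j=0$ elsewhere. Put $t_i=0$ unless otherwise stated, and consider $X\ge0$.

For an odd cycle, give its rows $t_i=1$. Adding their inequalities shows that, for $0\le X\le1$, the only optimal solution has $z_j=(1-X)/2$ on the cycle. So no optimal rule has unit speed.

For a claw or a wheel, apply an optimal rule to the problem whose only positive demand is 1, on the row of all 1's. The rule makes some coordinate $z_w$ positive. In the claw, give the full row $t_i=2$, and give the two rows not containing $w$ the value $t_i=1$. In the wheel, give the full row $t_i=3$, and give the two rows not containing $w$ the value $t_i=2$.

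At $X=1$ for the claw, and at $X=2$ for the wheel, we recover the problem just considered, so $z_w>0$. At $X=0$ the other columns of the submatrix are all forced to equal 1. They satisfy the full row by themselves, so $z_w=0$. Hence the rule is not monotone.

## 3. Every row has two ends

In paragraphs 3 to 6 we assume (4). Since we shall be deleting columns, zero rows are permitted in paragraphs 3 to 5.

Let $T_i$ be the set of columns in which row $i$ has a 1, and $C_j$ the set of rows in which column $j$ has a 1. We say that row $i$ *contains* the columns of $T_i$, and that rows $i,i'$ *meet* if $T_i\cap T_{i'}\ne\emptyset$. A set $Y$ of rows *misses* column $j$ if $Y\cap C_j=\emptyset$. For each inclusion-maximal set among the $C_j$, fix one column representing it, and call that column *principal*.

**Lemma 1.** *The principal columns of a nonzero row $e$ can be arranged in a sequence, called the block of $e$, with the following properties. Call its first and last terms, which may coincide, the ends of $e$.*

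*(a) Every row which meets $e$ intersects the block in a nonempty initial or final segment. In particular, it contains an end of $e$.*

*(b) If $l$ is an end of $e$, the sets $T_f\cap T_e$ with $f\notin C_l$ form a chain under inclusion.*

*Proof:* Let $U=\bigcup_{j\in T_e}C_j$. Take a minimal collection of principal columns in $T_e$ whose sets have union $U$. Each has a row belonging to none of the others, so three of them would give a claw together with $e$. If there is just one, it is the only principal column of $e$, and the lemma is immediate. Assume there are two, $l$ and $k$. These will be the ends.

We first prove (b). Suppose that $f,f'\notin C_l$ and $p,q\in T_e$ satisfy $f\in C_p\setminus C_q$ and $f'\in C_q\setminus C_p$. Then $f,f'\in C_k$. A row in $C_l\setminus(C_p\cup C_q)$ would form a claw with $e,f,f'$, so $C_l\subseteq C_p\cup C_q$. By maximality, $C_l$ is contained in neither $C_p$ nor $C_q$. Hence there are rows

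$$g\in (C_l\cap C_p)\setminus C_q,\qquad g'\in(C_l\cap C_q)\setminus C_p.$$

If neither lies in $C_k$, the rows $e,g,f,f',g'$ form a wheel on the columns $l,p,k,q$. So we may assume $g\in C_k$. A row in $(C_l\cap C_q)\setminus C_k$ would form a triangle with $g,f'$ on the columns $l,k,q$. Therefore $C_l\cap C_q\subseteq C_k$. In particular $g'\in C_k$, and the symmetric argument gives $C_l\cap C_p\subseteq C_k$. Thus $C_l\subseteq C_k$, a contradiction. The same proof applies to $k$.

What we have proved says equally that the sets $C_j\setminus C_l$ $(j\in T_e)$ form a chain, and that the sets $C_j\setminus C_k$ form a chain. If $j\in T_e$ is principal and different from $l,k$, then $C_j$ meets both $C_l\setminus C_k$ and $C_k\setminus C_l$. As there is no triangle, $C_j\supseteq C_l\cap C_k$. So every principal $j\in T_e$ satisfies

$$C_j=(C_l\cap C_k)\cup(C_j\setminus C_l)\cup(C_j\setminus C_k).$$

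These sets $C_j$ are pairwise incomparable. If we arrange them so that $C_j\setminus C_l$ increases, then $C_j\setminus C_k$ must decrease, and the sequence runs from $l$ to $k$. A row of $C_l\setminus C_k$ now cuts out an initial segment, a row of $C_k\setminus C_l$ a final segment, and a row of $C_l\cap C_k$ the whole block. This proves (a).

## 4. Columns which the dual solution cannot miss

Let $H$ be a set of nonzero rows. A *packing* in $H$ is a subset no two of whose rows meet. A *cover* of $H$ is a set of columns intersecting $T_i$ for every $i\in H$. Since there is no claw,

(5) a row meets at most two members of any packing.

Matrices without odd cycles are called *balanced*. We quote two theorems about them.

(6) (Berge and Las Vergnas [11].) A maximum packing in $H$ and a minimum cover of $H$ have the same size.

(7) (Fulkerson, Hoffman and Oppenheim [12].) Write $y(C_j)=\sum_{i\in C_j}y_i$. A polytope defined by $0\le y\le1$ and any collection of conditions $y(C_j)\le1$, $y(C_j)\ge1$, $y(C_j)=1$ has only integral vertices.

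It follows from (6) that

(8) a maximum packing misses no column of a minimum cover, and each of its rows contains exactly one column of that cover.

Let $\sigma(b,r)$ be the minimum of $|z|$ subject to $Az\ge b$ and $0\le z\le r$, assuming these inequalities consistent. Then

$$\sigma(b,r)=\max_Y\Phi(Y),\qquad \Phi(Y)=\sum_{i\in Y}b_i-\sum_j r_j\,(|Y\cap C_j|-1)^+,\tag{9}$$

where $Y$ runs over the sets of rows.

Indeed, duality gives $\sigma$ as the maximum of $\sum b_iy_i-\sum r_j(y(C_j)-1)^+$ over $y\ge0$. Fix an optimal $z$. A vector $y\ge0$ attains the maximum exactly when it vanishes on the slack rows, has $y(C_j)\ge1$ wherever $z_j>0$, and has $y(C_j)\le1$ wherever $z_j<r_j$. These conditions survive the replacement of each $y_i$ by $\min(y_i,1)$. By (7), applied to the tight rows, they have a solution in 0's and 1's.

In the next two lemmas all $r_j$ are positive, $\beta=\max b_i$ is positive, and $H=\{i: b_i=\beta\}$.

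**Lemma 2.** *Let $P$ be a maximum packing in $H$, and let $e\in P$. Suppose that $Y$ maximizes $\Phi$ and misses an end of $e$. Then there is a maximum packing $P'$ in $H$ with*

$$P\cap Y\subseteq P'\subseteq (P\cup Y)-e.$$

*Proof by induction on $|P\setminus Y|$:* Note that $e\notin Y$. If no row of $Y$ met $e$, adjoining $e$ would increase $\Phi$ by $\beta$. Hence, by Lemma 1(b), some $f\in Y$ meets $e$ and contains every column of $T_e$ not missed by $Y$. Since $f$ meets $e$, we have $f\notin P$.

Put $Y_1=Y-f+e$. Then

$$\Phi(Y_1)-\Phi(Y)=\beta-b_f+\sum r_j,$$

where the sum is over the columns of $T_f\setminus T_e$ not missed by $Y_1$. Since $Y$ is a maximizer, we conclude that $f\in H$, that $Y_1$ is also a maximizer, and that

(10) $Y_1$ misses every column of $T_f\setminus T_e$.

If $f$ meets no other member of $P$, take $P'=P-e+f$. Otherwise, by (5), it meets exactly one other member $e_1$. By Lemma 1(a), $f$ contains an end of $e_1$. This end is not in $T_e$, so $Y_1$ misses it. Since $|P\setminus Y_1|<|P\setminus Y|$, there is a maximum packing $P_1$ in $H$ with

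$$P\cap Y_1\subseteq P_1\subseteq(P\cup Y_1)-e_1.$$

Here $e\in P_1$ and $f\notin P_1$. Put $P'=P_1-e+f$. The required inclusions hold, and it remains to see that $f$ meets no row $g\in P_1-e$. If $g\in P$, this is true because $g\ne e,e_1$. If $g\in Y_1$, then $T_g$ avoids $T_f\setminus T_e$ by (10), and avoids $T_e$ because $P_1$ is a packing. This completes the induction.

Call a minimum cover of a set of rows *safe* if each of its columns is an end of a row belonging to some maximum packing in that set. Different columns may use different packings.

**Lemma 3.** *A maximizer of $\Phi$ misses no column of a safe cover of $H$.*

*Proof:* Let $j$ be such a column. It is an end of a row $e$ in a maximum packing $P$. If the maximizer $Y$ misses $j$, so does $(P\cup Y)-e$. The packing $P'$ of Lemma 2 then contradicts (8).

## 5. The choice of the moving columns

We now construct safe covers, in a way that will also bound the number of steps. Fix a packing $P$ of nonzero rows, and consider the blocks of its members, which are disjoint.

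Form a graph whose vertices are the ends of those blocks that have at least two terms. Join two vertices if some row contains these two and no other vertex. An odd circuit would give an odd cycle in $A$, so the vertices can be properly colored red and blue. The two ends of a block are joined. Reverse blocks as necessary so that each runs from red to blue. By (5) and Lemma 1(a),

(11) a row which contains no whole block intersects at most two blocks; if it intersects two, it cuts an initial segment from one and a final segment from the other.

A *selection* consists of one column from each block. Write $M\le M'$ if, in every block, the column of $M$ comes no later than that of $M'$. Let $M\wedge M'$ take the earlier of the two columns in each block.

**Lemma 4.** *Let $P$ be a maximum packing in a set $H$ of nonzero rows.*

*(a) There is a least selection $M$ covering $H$.*

*(b) Let $H_1$ consist of the rows of $H$ containing exactly one column of $M$. Every selection $M'$ covering $H_1$ satisfies $M\le M'$.*

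*(c) $M$ is a safe cover of $H$.*

*Proof of* (a): Any column of a cover can be replaced by a principal column whose set of rows includes its own. By (8), the minimum covers made of principal columns are precisely the selections covering $H$. So such selections exist.

Suppose $M$ and $M'$ both cover a row. If the row contains a whole block, or if one of the two selections covers it within an initial segment, then $M\wedge M'$ covers it. Otherwise, by (11), both cover it within the same final segment, and again $M\wedge M'$ does so. This proves (a).

*Proof of* (b): By the preceding argument, $M\wedge M'$ covers $H_1$. A row of $H\setminus H_1$ contains at least two columns of $M$. By (11), it either contains a whole block or is covered by $M$ within an initial segment. So $M\wedge M'$ covers all of $H$, and must equal $M$.

*Proof of* (c): Let $j\in M$ lie in the block of $e\in P$. If $j$ is the first term, there is nothing to prove. Otherwise let $p$ be the preceding term.

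Since $M$ is least, $p$ belongs to no minimum cover of $H$. Hence some maximum packing in $H$ misses $p$. For if none did, (6) would give a cover of $H\setminus C_p$ by at most $|P|-1$ columns, to which we could add $p$. By (8), this packing has a row $g\in C_j\setminus C_p$. The terms of the block of $e$ contained in $g$ are exactly $j$ and those after it. We claim that $j$ is an end of $g$.

Suppose not, and let $u,v$ be the two ends of $g$. Every row of $C_j$ contains $u$ or $v$. In particular, at least one of them lies in the block of $e$, necessarily after $j$. Name them so that $u$ lies in this block, and is the earlier if both do.

As $j$ and $u$ are distinct principal columns, there is a row $f\in C_j\setminus C_u$. It must contain $v$. It cuts from the block of $e$ an initial segment which stops before $u$. Therefore $f$ contains $p$, and $v$ is not in the block of $e$, so that $v\notin T_e$. Now $f,g,e$ form a triangle on the columns $p,v,u$, contrary to (4).

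## 6. The algorithm

Put $z(X)=0$ for $X\ge\max t_i$. We work downward from $X=\max t_i$.

Suppose we have reached $X>X_{\min}$ with a feasible vector $z$. Call column $j$ *open* if $z_j<r_j$. Paragraphs 3 to 5 will be applied to the submatrix of open columns. Let $H$ be the set of rows with $(A_i,z)=t_i-X$. Each of them contains an open column, since $(A_i,r)\ge t_i-X_{\min}>t_i-X$. One step consists of the following operations.

(i) If the open columns are those of the previous step, and the previous packing $P$ is still a maximum packing in $H$, retain $P$ and its directed blocks. Otherwise choose a maximum packing $P$ in $H$ and direct its blocks as in paragraph 5. In the latter case we say that a new *phase* begins.

(ii) Let $M$ be the least selection covering $H$, and $\chi$ its incidence vector.

(iii) Let $\alpha$ be the largest number such that $z+\alpha\chi$ is feasible at $X-\alpha$. Define

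$$z(X-\theta)=z+\theta\chi\qquad(0\le\theta\le\alpha).\tag{12}$$

All free choices are settled by the numbering of the rows and columns. Since $M$ covers $H$ and consists of open columns, $\alpha>0$.

We shall prove optimality by maintaining a stronger assertion about the current pair $(z,X)$:

(13) For every $X'$ with $X_{\min}\le X'\le X$, some optimal solution at $X'$ is at least $z$ in every coordinate.

This holds at the start. Taking $X'=X$ shows that a feasible $z$ satisfying (13) is optimal.

**Lemma 5.** *If (13) holds for $(z,X)$, it holds for $(z+\theta_0\chi,\,X-\theta_0)$ whenever $0<\theta_0\le\alpha$.*

*Proof:* Fix $X'$ with $X_{\min}\le X'\le X-\theta_0$. For $0\le\theta<\theta_0$, let $F(\theta)$ be the least value of $|z'|$ among vectors $z'\ge z+\theta\chi$ feasible at $X'$. The vector $r$ is one such. By hypothesis $F(0)=S(X')$. Subtracting $z+\theta\chi$ and applying (9) on the open columns, we get

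$$F(\theta)=|z|+\theta|M|+\max_Y\Phi_\theta(Y),$$

where $\Phi_\theta$ is formed with the bounds $r-z-\theta\chi$ and the demands

$$b_i^\theta=t_i-X'-(A_i,z+\theta\chi).$$

Now let $0<\theta<\theta_0$. The bounds on the open columns are positive. Also $b_i^\theta$ equals the positive number $X-\theta-X'$ minus the slack of row $i$ for $z+\theta\chi$ at $X-\theta$. This slack is an affine function of $\theta$, non-negative on $[0,\alpha]$. It can vanish at an interior point only if it vanishes identically, which happens exactly for $i\in H_1$. So $H_1$ is the set of rows of largest demand.

By (8), $H_1$ contains every maximum packing of $H$. Hence $M$, which is safe for $H$ by Lemma 4(c), is safe for $H_1$. By Lemma 3, a maximizer $Y$ of $\Phi_\theta$ misses no column of $M$. Therefore

$$\Phi_\theta(Y)=\Phi_0(Y)-\theta\sum_{j\in M}\min(1,|Y\cap C_j|)=\Phi_0(Y)-\theta|M|.$$

It follows that $F(\theta)=|z|+\Phi_0(Y)\le F(0)$. So some optimal solution at $X'$ is at least $z+\theta\chi$. The optimal solutions form a compact set, and letting $\theta$ tend to $\theta_0$ proves the lemma.

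Next we count the steps. The rows of $H_1$, and in particular those of $P$, remain tight throughout (12). Thus $H$ is never empty, and $P$ remains a packing in it when columns are closed. So $|P|$ never decreases. At each change of phase, either $|P|$ increases or the number of open columns decreases. Both numbers lie between 1 and $n$, so there are fewer than $2n$ phases.

Consider two successive steps of one phase, with selections $M$ and $M'$. No column was closed by the first step, so it ended because a row not covered by $M$ became tight. Hence $M'\ne M$. Since $M'$ covers $H_1$, Lemma 4(b) gives $M\le M'$. The blocks are disjoint, so a strictly increasing sequence of selections has at most $n$ terms. We therefore reach $X_{\min}$ in at most $2n^2$ steps.

Finally, we have constructed a rule. A row with $t_i\le X$ is slack at every parameter value greater than $X$, so the value of its $t_i$ has no influence on $z(X)$. Moreover, adding a constant to $X$ and to all the $t_i$ changes nothing. Hence $z(X)$ depends only on $r$ and the numbers $(t_i-X)^+$. Together with paragraph 2, this proves Theorem 1.

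We record two consequences, both under (4). The first extends the solution of the problem posed in [1]. It holds because $S$ has slope $-|P|$ during a step, and $|P|$ never decreases.

**Corollary 1.** *For $\lambda\ge0$, the minimum of $\lambda X+|z|$ subject to (1) is attained at the beginning of the first step with $|P|\ge\lambda$, or at $X_{\min}$ if there is no such step.*

The second carries the unit step of the decomposition in [4] from bipartite graphs to all matrices satisfying (4), with upper bounds.

**Corollary 2.** *Let $b$ and $r$ be integral, with all $r_j>0$, $\max b_i>0$ and $Ar\ge b$. Let $M$ be any safe cover of the rows of largest demand, with incidence vector $\chi$. Then*

$$\sigma(b,r)=|M|+\sigma(b-A\chi,\;r-\chi).$$

Indeed, Lemma 5 used only the safety of $M$. Apply it to the first step with $t=b$, where integrality gives $\alpha\ge1$, and take $\theta_0=1$ and $X'=0$.

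## 7. The loss if (3) is dropped

We now assume (2) only, and prove Theorem 2.

*The upper bound in* (a): Classify each row by the length of the longest strictly nested sequence beginning with it. There are at most $h$ classes, and each satisfies (3). Apply the rule of [1] to each class, and take the coordinatewise maximum of the results. Each class costs at most $S(X)$, so this is a monotone rule of cost at most $hS(X)$.

*The upper bound in* (b): We use a familiar property of covers by intervals. Let $z$ be feasible at $X$ and coordinatewise minimal. Every column with $z_j>0$ lies in a tight row. Choose a minimal set $R$ of tight rows containing all these columns. Among three intervals with a common point, one lies in the union of the other two, so no column belongs to three rows of $R$. If $z^*$ is optimal at $X$, then

$$|z|\le\sum_{i\in R}(A_i,z)=\sum_{i\in R}(t_i-X)\le\sum_{i\in R}(A_i,z^*)\le2S(X).$$

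Given finitely many values of $X$, take them in increasing order, and at each choose a minimal feasible vector below the previous one. This meets our requirements at those values. Feasibility, monotonicity and the cost bound are closed conditions, each involving at most two values of $X$. Compactness of a product of boxes therefore gives a family defined for all $X\ge X_{\min}$.

For the two lower bounds, fix $h$ and an integer $N\ge2$. Let all $r_j=2$, and put

$$\kappa=\frac N{N-1},\qquad \mu_k=N^{1-k},\qquad \tau_k=\mu_k+\cdots+\mu_h,\qquad\tau_{h+1}=0.$$

Note that $\tau_k\le\kappa\mu_k$.

*The lower bound in* (a): As in on-line interval hitting [13], we place new demands where little has been bought. Let $Q>N$ be an integer, and take $Q^{h-1}$ columns. For $k=1,\ldots,h$, divide them into $Q^{k-1}$ equal intervals, the rows of level $k$. The depth is at most $h$.

Given a monotone rule, we mark $N^{k-1}$ rows of level $k$ and give them $t_i=\tau_k$. Unmarked rows have $t_i=0$. Begin by marking the row of level 1. Once the levels up to $k$ are marked, the vector $z(\tau_{k+1})$ is determined, because deeper rows have no positive demand there. It puts at least $\mu_k$ in each marked row of level $k$, hence at least 1 in their union. If $k<h$, then within each of these rows mark the $N$ rows of level $k+1$ which receive least.

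At least $1-N/Q$ then lies in marked rows of level $k$ but outside those of level $k+1$. These regions are disjoint for different $k$, so monotonicity gives $|z(0)|\ge h(1-N/Q)$.

On the other hand, put $\kappa\mu_h$ on the single column of each marked row of level $h$. A marked row of level $k$ receives $\kappa\mu_k\ge\tau_k$, so $S(0)\le\kappa$. Taking $Q=N^2$ and $N$ large shows that no factor below $h$ is possible.

*The lower bound in* (b): A *figure of level* $h$ is one column, its *center*, with one row containing it. For $k<h$, a figure of level $k$ consists of $N$ figures of level $k+1$, then a new center, then $N$ more figures of level $k+1$. It has two new rows. One runs from its first column to its center, and the other from its center to its last column.

Take one figure of level 1, and give the rows introduced at level $k$ the value $t_i=\tau_k$. There are $(2N)^{k-1}$ centers of level $k$, and a row of level $l\le k$ contains at least $N^{k-l}$ of them. Putting $\kappa\mu_k$ on each shows that

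$$S(\tau_{k+1})\le\kappa\,2^{k-1}.$$

Suppose a non-increasing feasible family has $|z(X)|\le\rho S(X)$. At $X=\tau_{k+1}$, let $u_k$, $y_k$, $p_k$ be its totals on the centers of levels less than, equal to, and greater than $k$, respectively. Add the inequalities of level $k$, counting each twice if $k=h$. Together with the cost bound, this gives

$$2y_k+p_k\ge2^k,\qquad u_k+y_k+p_k\le\kappa\rho\,2^{k-1}.$$

Put $w_k=u_k+y_k$ and $w_0=0$. Monotonicity gives $u_k\ge w_{k-1}$. Subtracting the two inequalities above, we obtain

$$w_k\ge2w_{k-1}+(2-\kappa\rho)2^{k-1}.$$

Hence $h(2-\kappa\rho)2^{h-1}\le w_h\le\kappa\rho\,2^{h-1}$, that is,

$$\rho\ge\frac{N-1}{N}\cdot\frac{2h}{h+1}.$$

The right side tends to 2 as $N$ and $h$ increase, which completes the proof of Theorem 2.
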